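# Optimal Quantum Min-Entropy and Rényi Entropy Estimation with Purified Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The min-entropy of a $d$-dimensional quantum state can be estimated to additive error $\varepsilon$ from $\Theta(d^2/\varepsilon^2)$ samples. We determine how much it helps to have the circuit that prepares the state: the query complexity is $\Theta(d^{3/2}/\varepsilon)$. The previous lower bound, $\Omega(d/\varepsilon)$, is the most that sample-to-query lifting can give. We also determine the query complexity, at small constant error, of the quantum Rényi entropy of every order $\alpha\ge1$ other than $2$. It is $\Theta(d)$ for $\alpha\le3$ and $\Theta(d^{3/2-3/(2\alpha)})$ for $\alpha\ge3$. For $\alpha>3$ this corrects the value $\widetilde\Theta(d)$ recorded in the literature. All the lower bounds follow from one criterion for a random bipartite state to be indistinguishable from a Haar-random state under queries.

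## 1 Introduction

The min-entropy of a quantum state $\rho$ on $\mathbb C^d$ is

$$\mathrm S_\infty(\rho)=-\log\|\rho\|_\infty .$$

It measures worst-case unpredictability [KRS09], and it gives the number of Bell pairs that can be extracted with certainty from a purification of $\rho$ [MK01]. Wang [Wan26a] recently showed that estimating it to additive error $\varepsilon$ with constant success probability takes $\Theta(d^2/\varepsilon^2)$ samples.

A state produced by a quantum computer comes with a circuit, which can also be run backwards. This is the *purified query model* [GL20]. The estimator may apply controlled $U$ and $U^\dagger$, where $U|0\rangle$ is a purification of $\rho$. It must succeed with probability $2/3$ for every such $U$, whatever the (known) dimension of the environment.

In this model, ground energy estimation [LT20] gives the upper bound $\widetilde O(d^{3/2}/\varepsilon)$. The main tool for lower bounds has been sample-to-query lifting [WZ25, TWZ25], which turns a sample lower bound $S$ into a query lower bound $\Omega(\sqrt S)$. By [Wan26a], lifting gives $\Omega(d/\varepsilon)$ for the min-entropy and can give no more. We close the gap.

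**Theorem 1.1 (Optimal quantum min-entropy estimation).** *For sufficiently large $d$ and $0<\varepsilon\le1/16$, the query complexity of estimating $\mathrm S_\infty(\rho)$ to additive error $\varepsilon$ is*

$$\Theta\!\left(\frac{d^{3/2}}{\varepsilon}\right).$$

The min-entropy is the endpoint of the Rényi family $\mathrm S_\alpha(\rho)=\frac1{1-\alpha}\log\operatorname{tr}\rho^\alpha$, in which $\mathrm S_1$ is the von Neumann entropy. At constant error, the following was known (see [Wan26b, Section 1.2.1]).

- For $\alpha<1$, the query complexity is $\widetilde\Theta(d^{1/2+1/(2\alpha)})$ [WZL24, Wan26b].
- For $1\le\alpha\le3$, $\widetilde O(d)$ queries suffice [GL20, WZL24, HLZ+26].
- Lifting gives $\widetilde\Omega(d)$ for $\alpha=1$ and non-integer $\alpha>1$ [Wan26b]. For integer $\alpha\ge2$, lifting the bound of [AISW20] gives $\Omega(d^{1-1/\alpha})$.

We show that the complexity has a transition at $\alpha=3$.

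**Theorem 1.2 (Optimal quantum Rényi entropy estimation).** *Fix $\alpha\in[1,\infty)\setminus\{2\}$, and then fix a sufficiently small $\varepsilon>0$. The query complexity of estimating $\mathrm S_\alpha(\rho)$ to additive error $\varepsilon$ is*

$$\Theta(d)\quad\text{if }\alpha\le3,\qquad\qquad \Theta\!\left(d^{\frac32-\frac3{2\alpha}}\right)\quad\text{if }\alpha\ge3 .$$

In [Wan26b], the complexity for rank $r$ is recorded as $\widetilde\Theta(r)$ for all non-integer $\alpha>1$, using an upper bound $\widetilde O(r/\varepsilon^{1+1/\alpha})$ quoted from [WZL24]. By Theorem 1.2, that upper bound cannot hold for $\alpha>3$. We do not settle $\alpha=2$, since our hard instances are built to have matching purities.

Our upper bounds use standard tools, arranged to avoid logarithmic factors. The main contribution is the lower bounds. As in [Wan26a], the hard state for the min-entropy has one large eigenvalue. We compare it with the marginal of a Haar-random bipartite state of nearly the same purity, with an environment of $O(\log(d/\varepsilon))$ qubits.

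The proof approximates the state of the algorithm by a holomorphic polynomial in the purification. Such polynomials are graded by Young diagrams. There are two new steps: an exact formula for the non-holomorphic part created by a query (Lemma 4.1), and a bound on how fast queries can elongate the diagram (Lemma 4.2).

Recording queries in a hidden register is due to Zhandry [Zha19], and our reference process is the lazy sampling of a Haar-random state from [AMR20]. Belovs [Bel26] also transfers an algorithm's state between input distributions. Ensembles whose moments are products over the boxes of a diagram were used for sample lower bounds in [FOW26].

**Remark 1.1 (Other spectral problems).** The pair of ensembles in Section 3.2 also gives $\Omega(d)$ for spectrum estimation and for testing whether the rank is at most $d/2$, at small constant error. For these problems, and for the von Neumann entropy, lifting the bounds of [Wan26b] gives $\Omega(d/\log^2d)$.

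## 2 Quantum Min-Entropy Estimation

### 2.1 Upper Bounds

**Theorem 2.1.** *For $\varepsilon\in(0,1)$, $O(d^{3/2}/\varepsilon)$ queries suffice to estimate $\mathrm S_\infty(\rho)$ to additive error $\varepsilon$.*

Both of our estimators use the following tools.

**Lemma 2.2 ([LC19, GSLW19, BHMT02]).**

1. *Let $P$ be an even or odd real polynomial of degree $k$ with $|P|\le1$ on $[-1,1]$. A circuit with $O(k)$ queries applies $P(\rho)$ in the branch where its ancillas return to zero.*
2. *For $0<s<s'\le1$ and $0<\xi<1/2$, there is such a $P$ of degree $O(\log(1/\xi)/(s'-s))$ with $|P|\le\xi$ on $[0,s]$ and $P\ge1-\xi$ on $[s',1]$.*
3. *Controlled $e^{it\rho}$ can be implemented to error $\xi$ with $O(|t|+\log(1/\xi))$ queries.*
4. *If a circuit succeeds with probability $a$, then $O(n)$ calls to it and its inverse give $\hat a$ with $|\sqrt{\hat a}-\sqrt a|\le\pi/n$ with probability at least $8/\pi^2$.*

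The next test interleaves amplification with error reduction, following [HMW03].

**Proposition 2.3.** *Let $s,\gamma\in(0,1]$ and $\delta\le1/3$. With error probability $\delta$, one can accept when $\|\rho\|_\infty\ge(1+\gamma)s$ and reject when $\|\rho\|_\infty\le s$, using $O(s^{-3/2}\gamma^{-1}\log(1/\delta))$ queries.*

*Proof.* We may assume $s'=(1+\gamma)s\le1$. Let $P_k$ be given by Lemma 2.2(2) with $\xi_k=2^{-k-3}$. The circuit $A_0$ prepares the purification $|\psi\rangle$ and applies $P_0(\rho)$. The circuit $A_{k+1}$ performs one round of amplitude amplification on $A_k$, using three calls, and then applies $P_{k+1}(\rho)$ with fresh ancillas. Thus $A_k$ makes $O(3^k/(\gamma s))$ queries.

Say that $A_k$ succeeds if all its ancillas are zero, and let $a_k$ be the probability of this. The successful branch is

$$\prod_{i<k}(3-4a_i)\prod_{i\le k}P_i(\rho)\,|\psi\rangle .$$

Let $K$ be least with $3^K\sqrt s>1$. Run $A_0,\dots,A_K$ once each, and accept if any succeeds.

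If $\|\rho\|_\infty\le s$, then $\sum_ka_k\le\sum_k\xi_k^2\le1/48$. If $\|\rho\|_\infty\ge s'$, then $\sum_{k\le K}a_k>1/4$, because otherwise

$$\tfrac12\ge\sqrt{a_K}\ge3^K\sqrt s\,\Big(1-\tfrac43\sum_{i<K}a_i\Big)\Big(1-\sum_i\xi_i\Big)>\tfrac12 .$$

In this case the acceptance probability is at least $1-e^{-1/4}>1/5$. Repeating $O(\log(1/\delta))$ times separates the two cases. ∎

*Proof of Theorem 2.1.* Let $J=\lceil\log_2d\rceil+1$. For $j=1,\dots,J$, run the test with $s=2^{-j}$, $\gamma=1$ and $\delta=2^{j-J}/20$. If no test errs, the first accepting index satisfies $2^{-j}<\|\rho\|_\infty<2^{2-j}$. The cost is $\sum_jO(2^{3j/2}(J-j+1))=O(d^{3/2})$.

Now suppose $\log\|\rho\|_\infty\in[\ell,\ell+w]$. The test with $s=e^{\ell+w/3}$ and $1+\gamma=e^{w/3}$ excludes the first or the last third of this interval. After $I=\lceil\log_{3/2}(2/\varepsilon)\rceil$ steps, the length is at most $\varepsilon$. With $\delta=2^{i-I}/20$ in step $i$, the cost is

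$$\sum_{i\le I}O\big(d^{3/2}(3/2)^i(I-i+1)\big)=O(d^{3/2}/\varepsilon).$$

The total error probability is at most $1/5$. ∎

### 2.2 Lower Bounds

**Theorem 2.4.** *For sufficiently large $d$ and $0<\varepsilon\le1/16$, estimating $\mathrm S_\infty(\rho)$ to additive error $\varepsilon$ requires $\Omega(d^{3/2}/\varepsilon)$ queries.*

We derive this from a general criterion. Let $N\ge d$ and $\mathcal K=\mathbb C^d\otimes\mathbb C^N$, and view $\psi\in\mathcal K$ also as a $d\times N$ matrix. Enlarge the environment so that the initial vector $|0\rangle$ is orthogonal to $\mathcal K$. For $\psi\ne0$, put $\hat\psi=\psi/\|\psi\|$ and

$$U_\psi=I-(|0\rangle-|\hat\psi\rangle)(\langle0|-\langle\hat\psi|).$$

This unitary is its own inverse. It prepares a purification of $\rho_\psi=\psi\psi^\dagger/\operatorname{tr}(\psi\psi^\dagger)$, where $\psi\psi^\dagger$ is the $d\times d$ matrix product.

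For a Young diagram $\lambda$, let $s_\lambda$ be the Schur polynomial and $H_\lambda$ the product of the hook lengths. The box in row $i$ and column $j$ has *content* $j-i$. Sums and products over $c\in\lambda$ run over the contents of all boxes, with multiplicity. The hook-content formula reads $s_\lambda(I_r/r)=H_\lambda^{-1}\prod_{c\in\lambda}(1+c/r)$.

**Definition 2.5 (Profile).** A random nonzero $\psi\in\mathcal K$ has *profile* $\theta:[-m,m]\to\mathbb R$ if its law is invariant under $\mathbb U_d\times\mathbb U_N$ and

$$\mathbb E\,s_\lambda(\psi\psi^\dagger)=\frac1{H_\lambda}\prod_{c\in\lambda}\omega(c),\qquad\omega(z)=\Big(1+\frac zd\Big)\Big(1+\frac zN\Big)\theta(z),$$

for every $\lambda$ with at most $d$ rows and all contents in $[-m,m]$.

A complex Gaussian matrix with independent entries of variance $1/(dN)$ has profile $\theta\equiv1$. This is the moment formula for complex Wishart matrices [Jam64]. In that case $\hat\psi$ is Haar-random.

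**Theorem 2.6 (Indistinguishability).** *Let $3\le m\le N$ and $m^{-3}\le\beta\le m^{-2}$. Suppose that $\psi$ has a profile $\theta\in C^2[-m,m]$ with $\theta(0)=1$, $\theta'(0)=0$ and $|\theta''|\le\beta$. Put*

$$\Lambda=1+\frac md,\qquad\eta^2=\frac1{dN}+\beta\Lambda .$$

*For every $T$-query algorithm, the average acceptance probabilities on $U_\psi$ and on $U_\phi$, with $\phi\in\mathcal K$ Haar-random, differ by $O(T\eta)$. The implied constant is absolute.*

The proof is in Section 4. We apply the theorem to a spike whose size is random, with a law chosen to make the profile explicit.

**Proposition 2.7.** *Let $u\ge12$ be an integer with $N=u(u+1)\ge d$. Let $x=1+\Gamma_d/\Gamma_{u+1}$, where $\Gamma_d,\Gamma_{u+1}$ are independent unit-scale Gamma variables with the indicated shapes. Let $\psi\in\mathcal K$ have squared singular values*

$$\frac{u}{(u+1)d}\,(x,1,\dots,1),$$

*and rotate it by an independent Haar-random element of $\mathbb U_d\times\mathbb U_N$. Distinguishing $U_\psi$ from the Haar-random case with constant advantage requires $\Omega\big(u\sqrt{\min\{u,d\}}\big)$ queries.*

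*Proof.* Put $l_i=\lambda_i+d-i$. The Weyl character formula gives (see [GP15])

$$\frac{s_\lambda(x,1,\dots,1)}{s_\lambda(I_d)}=\frac{(d-1)!}{(x-1)^{d-1}}\sum_{i=1}^d\frac{x^{l_i}}{\prod_{j\ne i}(l_i-l_j)} .$$

The variable $y=1/x$ has density $\frac{(u+d)!}{u!\,(d-1)!}\,y^u(1-y)^{d-1}$ on $[0,1]$. So for $\lambda_1\le u$, the expectation of this ratio is

$$\frac{(u+d)!}{u!}\sum_{i=1}^d\frac1{(u+d-l_i)\prod_{j\ne i}(l_i-l_j)}=\prod_{i=1}^d\frac{u+i}{u+i-\lambda_i}=\prod_{c\in\lambda}\frac{u+1-c}{u-c}.$$

The first equality is a partial fraction expansion, and the second telescopes along rows. Hence $\omega(z)=(1+\frac zd)\frac{u(u+1-z)}{(u+1)(u-z)}$. Since $N=u(u+1)$, the profile is

$$\theta(z)=1+\frac{z^2}{(u-z)(N+z)} .$$

For complex $|z|\le u/2$ we have $|\theta(z)-1|\le1/(2u)$. Cauchy's estimate gives $|\theta''|\le16/u^3$ on $[-u/4,u/4]$. Theorem 2.6 therefore applies with $m=u/4$ and $\beta=m^{-3}$, and $\eta^2=O\big(\frac1{du^2}+\frac1{u^3}\big)$. ∎

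We also use a standard fact about Haar-random $\phi$ (see [AS17, Chapter 6]). If $d\to\infty$ and $d/N\to0$, then with probability $1-o(1)$,

$$\|d\rho_\phi-I\|_\infty=O\big(\sqrt{d/N}\big).\tag{1}$$

*Proof of Theorem 2.4.* Take $u=\lceil d/(16\varepsilon)\rceil\ge d$ in Proposition 2.7. With probability $1-o(1)$ as $d\to\infty$, uniformly in $\varepsilon$, we have $12\varepsilon\le x-1\le20\varepsilon$. In that event,

$$\mathrm S_\infty(\rho_\psi)=\log\frac{d-1+x}{x}\le\log d+\frac{20\varepsilon}d-8\varepsilon\le\log d-7\varepsilon .$$

By (1), with probability $1-o(1)$,

$$\mathrm S_\infty(\rho_\phi)\ge\log d-O(\varepsilon/\sqrt d)\ge\log d-\varepsilon .$$

An estimator thus distinguishes the two ensembles with advantage $1/3-o(1)$. It needs $\Omega(u\sqrt d)=\Omega(d^{3/2}/\varepsilon)$ queries. ∎

## 3 Quantum Rényi Entropy Estimation

In this section, constants may depend on $\alpha$ and $\varepsilon$. Write $Q=\max\{d,\,d^{3/2-3/(2\alpha)}\}$.

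### 3.1 Upper Bounds

**Theorem 3.1.** *For fixed $\alpha\ge1$ and $\varepsilon>0$, $O(Q)$ queries suffice to estimate $\mathrm S_\alpha(\rho)$ to additive error $\varepsilon$.*

*Proof.* We treat the scales of the spectrum separately, as in [WZL24]. Replace the output in Lemma 2.2(4) by $\tilde a=\max\{\sqrt{\hat a}-\pi/n,0\}^2$. Whenever that lemma's guarantee holds,

$$|\tilde a-a|\le4\pi\sqrt a/n.\tag{2}$$

For $\alpha>1$, it suffices to estimate $\mathrm F_\alpha=\operatorname{tr}\rho^\alpha\ge d^{1-\alpha}$ to small constant relative error.

*Case $\alpha=3$.* Applying $P(\rho)=\rho$ to a copy of $\rho$ succeeds with probability $\mathrm F_3\ge d^{-2}$. Take $n=O(d)$ in (2).

*Case $\alpha\notin\{1,3\}$.* Let $k=\lceil\alpha\rceil$ and $t_j=2^j$. Define $a_j=\mathbb E_t\operatorname{tr}[\rho\sin^{2k}(t\rho)]$, where $t\in[t_j,2t_j]$ has density proportional to $t^{-\alpha}$. This is the probability that $k$ Hadamard tests of $e^{2it\rho}$ on one copy of $\rho$ all return $1$. The time $t$ is prepared in superposition on an arbitrarily fine grid.

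Since $\int_0^\infty\sin^{2k}(tx)\,t^{-\alpha}dt$ is a positive constant times $x^{\alpha-1}$,

$$\mathrm F_\alpha=C_\alpha\sum_{j\in\mathbb Z}t_j^{1-\alpha}a_j$$

for a known constant $C_\alpha$. From $\sin^{2k}y\le y^s$ for $y\ge0$ and $0\le s\le2k$, and from $\operatorname{tr}\rho^{2\alpha}\le\mathrm F_\alpha^2$, we get

$$a_j\le\min\big\{1,\ (2t_j)^{\alpha-1}\mathrm F_\alpha,\ (2t_j)^{2\alpha-1}\mathrm F_\alpha^2\big\}.\tag{3}$$

By the first and third bounds, keeping only the scales $1/C\le t_j\le Cd$ causes relative error $O(C^{1-\alpha})$. Fix a large constant $C$. By (2) and (3), estimating $a_j$ with parameter $n_j$ contributes relative error $O(h_j/n_j)$, where

$$h_j=\min\big\{t_j^{1/2},\ (d/t_j)^{(\alpha-1)/2}\big\}.$$

Let $j_*$ be the largest retained index if $\alpha<3$, and an index with $t_{j_*}=\Theta(d^{1-1/\alpha})$ if $\alpha>3$. Put $r_j=1+|j-j_*|$. In both cases $t_jh_j=O(2^{-\kappa r_j}Q)$ for a constant $\kappa>0$.

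Take $n_j=\lceil C'r_j^2h_j\rceil$ and use the median of $O(r_j)$ runs. With large enough constants, the errors and the failure probabilities both have small sums. Simulate each evolution to error $d^{-2}$. There are $\widetilde O(\sqrt d)$ evolutions, so this changes the output law by $o(1)$. The query cost is

$$\sum_jO\big(r_j^3(h_j+1)(t_j+\log d)\big)=O(Q).$$

Here $\sum_jr_j^3t_j$ is $O(d)$ if $\alpha<3$, and is $O(d\log^3d)=o(Q)$ if $\alpha>3$.

*Case $\alpha=1$.* The cosine integral satisfies $|\mathrm{Ci}(y)|\le2/y$ and $\mathrm{Ci}(y)=\gamma_E+\log y+O(y^2)$, where $\gamma_E$ is Euler's constant. Hence

$$\int_\tau^{\tau'}\operatorname{tr}[\rho\cos(t\rho)]\,\frac{dt}t=\mathrm S_1(\rho)-\log\tau-\gamma_E+O\Big(\tau^2+\frac d{\tau'}\Big).$$

Choose a small constant $\tau$, and let $\tau'$ be a large constant multiple of $d$. Estimate the integral over the $i$-th dyadic interval from the top to error $\varepsilon/(10i^2)$, with failure probability $2^{-i}/10$. By a Hadamard test and (2), this costs $O(i^3(2^{-i}d+\log d))$ queries. The sum over the $O(\log d)$ intervals is $O(d)$. ∎

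### 3.2 Lower Bounds

**Theorem 3.2.** *For fixed $\alpha\in[1,\infty)\setminus\{2\}$ and sufficiently small constant $\varepsilon>0$, estimating $\mathrm S_\alpha(\rho)$ to additive error $\varepsilon$ requires $\Omega(Q)$ queries.*

*Proof.* Suppose $\alpha\ge3$. Take $u=\lceil d^{1-1/\alpha}\rceil$ in Proposition 2.7, so that $d/N\to0$. With probability $1-o(1)$ we have $x=(1+o(1))d^{1/\alpha}$, and then

$$\operatorname{tr}\rho_\psi^\alpha=\frac{x^\alpha+d-1}{(x+d-1)^\alpha}=(2+o(1))\,d^{1-\alpha}.$$

By (1), $\operatorname{tr}\rho_\phi^\alpha=(1+o(1))d^{1-\alpha}$ with probability $1-o(1)$. The entropies differ by a constant, so $\Omega(u^{3/2})=\Omega(Q)$ queries are needed.

Suppose $\alpha<3$. By passing to a subspace, assume that $d$ is even. Take $N=d$, and let $\psi$ be a maximally entangled state of Schmidt rank $d/2$, rotated by Haar-random local unitaries. The hook-content formula gives $\omega(z)=1+2z/d$, so

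$$\theta(z)=1-\frac{z^2}{(d+z)^2}.$$

On $[-d/4,d/4]$ we have $|\theta''|\le16/d^2$. Theorem 2.6 applies with $m=d/4$ and $\beta=m^{-2}$. It shows that distinguishing $U_\psi$ from $U_\phi$ takes $\Omega(d)$ queries.

It remains to separate the entropies. Clearly $\mathrm S_\alpha(\rho_\psi)=\log d-\log2$. In probability, the spectral distribution of $d\rho_\phi$ converges to the Marchenko–Pastur law $\sigma$ on $[0,4]$, and its largest eigenvalue converges to $4$ [AS17, Chapter 6]. With $g(\alpha)=\log\int x^\alpha d\sigma(x)$, it follows that

$$\log d-\mathrm S_\alpha(\rho_\phi)\longrightarrow\frac{g(\alpha)}{\alpha-1},$$

where the limit is read as $g'(1)$ at $\alpha=1$. The function $g$ is strictly convex, with $g(1)=0$ and $g(2)=\log2$. The limit therefore equals $\log2$ only at $\alpha=2$. ∎

## 4 Indistinguishability from Haar-Random States

We now prove Theorem 2.6. Its hypotheses imply that, on $[-m,m]$,

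$$|\theta(z)-1|\le\tfrac12\beta z^2\le\tfrac12,\qquad|\theta'(z)|\le\beta m,\qquad|1+z/d|\le\Lambda,\qquad|1+z/N|\le2.\tag{4}$$

Write $\omega_0(z)=(1+z/d)(1+z/N)$.

### 4.1 Polynomials and Young Diagrams

Let $\lambda+c$ and $\lambda-a$ denote $\lambda$ with a box of content $c$ added, or a box of content $a$ removed. For an addable box, put $K_\lambda(c)=H_\lambda/H_{\lambda+c}$. Kerov's identity [Ker93] states that

$$G_\lambda(z):=\sum_{c\text{ addable}}\frac{K_\lambda(c)}{z-c}=\frac1z\prod_{c\in\lambda}\frac{(z-c)^2}{(z-c)^2-1}.$$

Expanding at infinity shows that $K_\lambda$ is a probability distribution with mean zero and, for $n=|\lambda|$,

$$\sum_cK_\lambda(c)c^2=n,\qquad\sum_cK_\lambda(c)c^4=3\sum_{c\in\lambda}c^2+\frac{n(n+1)}2.\tag{5}$$

If $a$ is removable from $\mu$, then

$$G_\mu(z)=G_{\mu-a}(z)\frac{(z-a)^2}{(z-a)^2-1}=-K_{\mu-a}(a)(z-a)+O((z-a)^2).$$

Hence

$$\sum_c\frac{K_\mu(c)}{c-a}=0,\qquad\sum_c\frac{K_\mu(c)}{(c-a)^2}=K_{\mu-a}(a).\tag{6}$$

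Let $\mathcal P$ be the space of holomorphic polynomials on $\mathcal K$. Give it the $L^2$ inner product of the Gaussian with entry variance $1/(dN)$. We use two classical facts [FH91].

- *Cauchy decomposition.* Under $\mathbb U_d\times\mathbb U_N$, we have $\mathcal P=\bigoplus_\lambda\mathcal P_\lambda$, summed over diagrams with at most $d$ rows. Here $\mathcal P_\lambda\cong(\mathcal Q^d_\lambda\otimes\mathcal Q^N_\lambda)^*$, where $\mathcal Q_\lambda^d$ is the irreducible representation of $\mathbb U_d$ with highest weight $\lambda$. The space $\mathcal P_\lambda$ is spanned by the entries of the Schur functor $\pi_\lambda(\psi)$, whose squared Frobenius norm is $s_\lambda(\psi\psi^\dagger)$.
- *Pieri's rule.* After unitary changes of basis independent of $\psi$, we have $\pi_\lambda(\psi)\otimes\psi=\bigoplus_c\pi_{\lambda+c}(\psi)$.

The map $f\mapsto f(\psi)\psi$ from $\mathcal P_\lambda$ to $\mathcal P\otimes\mathcal K$ is equivariant. By Schur's lemma, its component in $\mathcal P_{\lambda+c}\otimes\mathcal K$ is a positive multiple of an isometry $V_{\lambda,c}$. Summing squared norms over the entries of $\pi_\lambda(\psi)$ shows that the square of this multiple is the ratio of Gaussian means

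$$\mathbb E s_{\lambda+c}/\mathbb E s_\lambda=K_\lambda(c)\omega_0(c).$$

The ranges of all the $V_{\lambda,c}$ are mutually orthogonal. Indeed, different $\lambda$ give inequivalent representations, and for fixed $\lambda$, different $c$ give different spaces $\mathcal P_{\lambda+c}$. An addable box in row $d+1$ has $\omega_0(c)=0$, so we may keep it in sums with weight zero.

Now let $\psi$ have profile $\theta$, and let $L^2$ refer to its law. Consider the spaces $\mathcal P_\lambda$ with contents in $[-m,m]$. By Schur's lemma and Definition 2.5, they are orthogonal in $L^2$, and the $L^2$ inner product on $\mathcal P_\lambda$ is $\prod_{c\in\lambda}\theta(c)$ times the Gaussian one. So

$$\iota f=\prod_{c\in\lambda}\theta(c)^{-1/2}\,f\qquad(f\in\mathcal P_\lambda)$$

defines an isometry from their direct sum into $L^2$.

Call a diagram *inner* if its contents lie in $[-m+1,m-1]$. For $f$ supported on inner diagrams,

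$$(\iota f)\,\psi=\iota V_\theta f,\qquad V_\theta=\sum_{\lambda,c}\sqrt{K_\lambda(c)\omega(c)}\;V_{\lambda,c}.\tag{7}$$

All these operators extend to vector-valued polynomials by tensoring with the identity.

### 4.2 The Non-Holomorphic Part of a Query

Creating a copy of $\psi$ preserves holomorphic polynomials, but projecting onto $\psi$ does not. The following lemma bounds the defect.

**Lemma 4.1.** *For $F\in\mathcal P\otimes\mathcal K$ supported on inner diagrams, let $LF=\langle\psi,\iota F(\psi)\rangle-\iota V_\theta^\dagger F$. Then $\|LF\|_{L^2}\le2\eta\|F\|$.*

*Proof.* Regard $V_\theta F$ as an element of $\mathcal P\otimes\mathcal K_1\otimes\mathcal K_2$, where $\mathcal K_1$ is the new register. Let $W=W_AW_B$ swap $\mathcal K_1$ and $\mathcal K_2$, with $W_A$ swapping the factors $\mathbb C^d$ and $W_B$ the factors $\mathbb C^N$. By (7),

$$\langle LF,LF'\rangle=\langle V_\theta F,WV_\theta F'\rangle-\langle V_\theta^\dagger F,V_\theta^\dagger F'\rangle.\tag{8}$$

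We diagonalize this form.

*Step 1: different diagrams.* Let $F\in\mathcal P_\mu\otimes\mathcal K$ and $F'\in\mathcal P_{\mu'}\otimes\mathcal K$ with $\mu\ne\mu'$. Both terms of (8) vanish unless $\mu=\lambda+c$ and $\mu'=\lambda+c'$ for some $\lambda$. In that case, the first term passes only through $\lambda+c+c'$, and the second only through $\lambda$. Each is therefore $\sqrt{\theta(c)\theta(c')}$ times its value for $\theta\equiv1$.

For $\theta\equiv1$, the adjoint of multiplication by a coordinate $\psi_i$ is $\frac1{dN}\partial_i$. The relation $[\partial_i,\psi_j]=\delta_{ij}$ then shows that (8) equals $\langle F,F'\rangle/(dN)=0$. Thus (8) vanishes for our $\theta$ as well.

*Step 2: sectors.* By the dual Pieri rule, $\mathcal P_\mu\otimes\mathcal K$ is the multiplicity-free sum of the representations $(\mathcal Q^d_{\mu-e_i}\otimes\mathcal Q^N_{\mu-e_j})^*$. Here $\mu-e_i$ and $\mu-e_j$ are nonincreasing integer tuples of lengths $d$ and $N$. Label such a *sector* by $a=\mu_i-i$ and $b=\mu_j-j$.

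Either $a$ is the content of a removable box, or $\mu_d=0$ and $a=-d$. Likewise, $b$ is removable, or $\mu_N=0$ and $b=-N$. No addable content equals $a$ or $b$.

The form (8) is invariant, so different sectors are orthogonal for it. It therefore suffices to treat a unit vector $F$ in one sector $(a,b)$. If $a=b$ is removable, the sector is the range of $V_{\mu-a,a}$, and

$$\|V_\theta^\dagger F\|^2=K_{\mu-a}(a)\,\omega(a).\tag{9}$$

In every other sector, $V_\theta^\dagger F=0$.

*Step 3: the swap.* Put $\xi=V_{\mu,c}F$. The quadratic Casimir operator of $\mathbb U_d$ acts on $(\mathcal Q^d_\nu)^*$ as $\sum_i\nu_i(\nu_i+d+1-2i)$. Lowering $\nu_i$ by one decreases this value by $d+2(\nu_i-i)$.

Let $C_0,C_1,C_2$ be the Casimir operators of $\mathcal P$, $\mathcal P\otimes\mathcal K_1$ and $\mathcal P\otimes\mathcal K_1\otimes\mathcal K_2$. For these three actions, $\xi$ has types $\mu+c$, $\mu$ and $\mu-e_i$. So the self-adjoint operators

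$$Y=\tfrac12(C_0-C_1-d),\qquad Y'=\tfrac12(C_1-C_2-d)$$

satisfy $Y\xi=c\,\xi$ and $Y'\xi=a\,\xi$.

Expanding the Casimir operator of a tensor product gives $C_2-C_1=W_A(C_1-C_0)W_A+2W_A$. Equivalently, $YW_A-W_AY'=I$. As $W_B$ commutes with $Y'$, we obtain

$$(c-a)\langle\xi,W_AW_B\xi\rangle=\langle\xi,W_B\xi\rangle .$$

The same identity for $\mathbb U_N$ gives $(c-b)\langle\xi,W_B\xi\rangle=1$. Hence

$$\langle V_\theta F,WV_\theta F\rangle=\sum_cK_\mu(c)\frac{\omega(c)}{(c-a)(c-b)}.\tag{10}$$

*Step 4: cancellation.* Suppose that $a$ and $b$ are both removable. In terms of divided differences,

$$\frac{\omega(c)}{(c-a)(c-b)}=\omega[a,b,c]+\frac{\omega[a,b]}{c-b}+\frac{\omega(a)}{(c-a)(c-b)}.$$

Average over $K_\mu$ and use (6). The middle term vanishes. The last term vanishes if $a\ne b$, and equals (9) if $a=b$. This gives the exact formula

$$\|LF\|^2=\sum_cK_\mu(c)\,\omega[a,b,c].$$

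By (4), on $[-m,m]$ we have

$$|\omega''|\le\frac3{dN}+2\Big(\frac2d+\frac\Lambda N\Big)\beta m+2\Lambda\beta\le8\eta^2 .$$

Thus $\|LF\|^2\le4\eta^2$.

Suppose next that $a=-d$ and $b$ is removable. By (6), the sum (10) equals $\sum_cK_\mu(c)h[b,c]$, where $h(z)=(1+z/N)\theta(z)/d$. By (4), $|h'|\le2\eta^2$.

The case where $b=-N$ and $a$ is removable is the same, with $h(z)=(1+z/d)\theta(z)/N$ and again $|h'|\le2\eta^2$. Finally, for $(a,b)=(-d,-N)$, the sum (10) is $\sum_cK_\mu(c)\theta(c)/(dN)\le2\eta^2$. ∎

### 4.3 Growth of the Diagram

Fix an algorithm with $T\ge1$ queries, and defer its measurements. We define a simulation of it that does not depend on $\theta$. By (5), the weights

$$p_\lambda(c)=\frac{K_\lambda(c)\omega_0(c)}{1+|\lambda|/(dN)}$$

sum to one, so $V=\sum_{\lambda,c}\sqrt{p_\lambda(c)}\,V_{\lambda,c}$ is an isometry.

Put $Z=|0\rangle-V$, which maps $\mathcal P$ into $\mathcal P$ tensored with the query register. Since $Z^\dagger Z=2I$, the operator $\widetilde U=I-ZZ^\dagger$ is unitary. Run the algorithm with $\widetilde U$ as its oracle, starting the register $\mathcal P$ in the constant polynomial $1$. Let $F_t$ be the state after $t$ queries and the gates that follow them. It is a unit vector of degree at most $t$.

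A controlled query only inserts a workspace projector between $Z$ and $Z^\dagger$. This affects none of the estimates below, so we omit it.

Let $M=m^3/100$, and let $\Phi$ act on $\mathcal P_\lambda$ as

$$\Phi(\lambda)=\min\Big\{M,\ \sum_{c\in\lambda}c^2\Big\}.$$

Put $\|F\|_\Phi^2=\langle F,(\Phi+T^2)F\rangle$. Call $\lambda$ *small* if $\Phi(\lambda)<M$. Subdiagrams of small diagrams are small. A box of content $\pm k$ forces $\sum_{c\in\lambda}c^2\ge k^3/3$, so a small diagram has contents in $(-m/3,m/3)$. In particular, it is inner and stays inner after one box is added.

**Lemma 4.2.** *Let $D=\sum_{\lambda\text{ small},\,c}g(\lambda,c)\sqrt{p_\lambda(c)}\,V_{\lambda,c}$ with $|g(\lambda,c)|\le c^2$. For $F$ of degree at most $T$,*

$$\|DF\|,\ \|D^\dagger F\|\le\sqrt{6\Lambda}\,\|F\|_\Phi,\qquad\|Z^\dagger F\|_\Phi\le2\|F\|_\Phi,\qquad\|[\Phi,\widetilde U]F\|\le9\sqrt\Lambda\,\|F\|_\Phi .$$

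*Moreover, $\|F_t\|_\Phi\le6T\sqrt\Lambda$ for all $t\le T$.*

*Proof.* For small $\lambda$ with $|\lambda|\le T$, (4) and (5) give

$$\sum_cp_\lambda(c)c^4\le2\Lambda\sum_cK_\lambda(c)c^4\le6\Lambda\big(\Phi(\lambda)+T^2\big).\tag{11}$$

This bounds $\|DF\|$. Since $\Phi(\lambda)\le\Phi(\lambda+c)$ and the $V_{\lambda,c}$ have orthogonal ranges,

$$\sum_{\lambda,c}\big(\Phi(\lambda)+T^2\big)\|V_{\lambda,c}^\dagger F\|^2\le\|F\|_\Phi^2 .$$

Cauchy–Schwarz in $c$ now bounds $\|D^\dagger F\|$ by way of (11). It also gives $\|V^\dagger F\|_\Phi\le\|F\|_\Phi$, and hence the bound for $Z^\dagger$.

The commutator $[\Phi,V]$ is an operator $D$ of the stated form, with $g=\Phi(\lambda+c)-\Phi(\lambda)$. Then $[\Phi,\widetilde U]=DZ^\dagger-ZD^\dagger$. The third bound follows because $(2+\sqrt2)\sqrt6<9$.

The other gates of the algorithm commute with $\Phi$, so

$$\|F_{t+1}\|_\Phi^2-\|F_t\|_\Phi^2=\langle\widetilde UF_t,[\Phi,\widetilde U]F_t\rangle\le9\sqrt\Lambda\,\|F_t\|_\Phi .$$

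Thus each query increases $\|F_t\|_\Phi$ by at most $\frac92\sqrt\Lambda$. Since $\|F_0\|_\Phi=T$, the last claim follows. ∎

### 4.4 The Hybrid Argument

*Proof of Theorem 2.6.* We may assume $T\eta\le1$. Let $F$ be any vector-valued polynomial supported on small diagrams with at most $T$ boxes, and put

$$e(F)=\eta\|F\|+\beta\sqrt\Lambda\,\|F\|_\Phi .$$

We first show that the true and simulated queries agree on $F$ up to $O(e(F))$.

On these diagrams, the ratio between the squared weights of $V_\theta$ and $V$ is $r=\theta(c)(1+|\lambda|/(dN))\le3$. By (4) and $T/(dN)\le T\eta^2\le\eta$,

$$|\sqrt r-1|\le|r-1|\le\tfrac12\beta c^2+\tfrac32\eta .$$

So on these diagrams, $V_\theta-V$ is $\beta/2$ times an operator $D$ as in Lemma 4.2, plus an operator of norm at most $3\eta/2$. Also, $V_\theta^\dagger V_\theta-I$ acts on $\mathcal P_\lambda$ as the scalar $\sum_cp_\lambda(c)(r-1)$. Lemma 4.2 and (11) give

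$$\|(V_\theta-V)F\|,\quad\|(V_\theta-V)^\dagger F\|,\quad\|(V_\theta^\dagger V_\theta-I)F\|\ =\ O(e(F)).\tag{12}$$

Next we account for the normalization of $\psi$. By (7),

$$(\|\psi\|^2-1)\,\iota F=LV_\theta F+\iota(V_\theta^\dagger V_\theta-I)F .$$

The polynomial $V_\theta F$ is supported on inner diagrams and has norm at most $\sqrt3\|F\|$. By Lemma 4.1 and (12), the right side has norm $O(e(F))$. Pointwise, $\|\hat\psi-\psi\|\le\big|\|\psi\|^2-1\big|$. Replacing $\psi$ by $\hat\psi$, whether in creation or in projection, therefore costs $O(e(F))$.

Put $\hat Z=|0\rangle-|\hat\psi\rangle$. Combining the last statement with (7), Lemma 4.1 and (12), we get

$$\|\hat Z\iota F-\iota ZF\|=O(e(F)),\qquad\|\hat Z^\dagger\iota F-\iota Z^\dagger F\|=O(e(F)).$$

The polynomial $Z^\dagger F$ satisfies the same support condition as $F$, and $e(Z^\dagger F)\le2e(F)$. Since $U_\psi=I-\hat Z\hat Z^\dagger$ and $\|\hat Z\|=\sqrt2$, the two estimates give

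$$\|U_\psi\iota F-\iota\widetilde UF\|=O(e(F)).\tag{13}$$

Now let $\chi=I-\Phi/M$, which vanishes on all diagrams that are not small. By Lemma 4.2 and $1/M\le100\beta$,

$$e(\chi F_t)\le\eta+6\beta\Lambda T\le7\eta,\qquad\|[\chi,\widetilde U]F_t\|\le\frac{54\Lambda T}M=O(\eta).$$

Applying (13) to $\chi F_t$ yields

$$\|U_\psi\,\iota\chi F_t-\iota\chi\widetilde UF_t\|=O(\eta).$$

Let $\Psi_t(\psi)$ be the true state of the algorithm with oracle $U_\psi$. We have $\Psi_0=\iota\chi F_0$. The true queries are unitary on $L^2$, and the other gates commute with $\iota$ and $\chi$. By induction,

$$\|\Psi_T-\iota\chi F_T\|_{L^2}=O(T\eta).$$

Lemma 4.2 also gives $\|F_T-\chi F_T\|^2\le\|F_T\|_\Phi^2/M=O(T^2\eta^2)$.

Let $\Pi$ be the accepting projector. Since $\iota$ is an isometry that acts only on $\mathcal P$,

$$\mathbb E\,\|\Pi\Psi_T(\psi)\|^2=\|\Pi F_T\|^2+O(T\eta).$$

The quantity $\|\Pi F_T\|^2$ does not depend on $\theta$. The Gaussian ensemble satisfies the hypotheses with $\theta\equiv1$ and the same $m$ and $\beta$, and it induces the Haar-random oracle. Comparing the two ensembles through $\|\Pi F_T\|^2$ completes the proof. ∎

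## References

- [AISW20] J. Acharya, I. Issa, N. V. Shende, A. B. Wagner. Estimating quantum entropy. *IEEE J. Sel. Areas Inf. Theory*, 2020.
- [AMR20] G. Alagic, C. Majenz, A. Russell. Efficient simulation of random states and random unitaries. *EUROCRYPT*, 2020.
- [AS17] G. Aubrun, S. Szarek. *Alice and Bob Meet Banach*. AMS, 2017.
- [Bel26] A. Belovs. Tight quantum lower bound for $k$-distinctness. arXiv:2604.05133.
- [BHMT02] G. Brassard, P. Høyer, M. Mosca, A. Tapp. Quantum amplitude amplification and estimation. *Contemp. Math.* 305, 2002.
- [FH91] W. Fulton, J. Harris. *Representation Theory: A First Course*. Springer, 1991.
- [FOW26] M. Fanizza, R. O'Donnell, C. Wadhwa. Spectrum estimation is almost as hard as tomography. arXiv:2607.29680.
- [GL20] A. Gilyén, T. Li. Distributional property testing in a quantum world. *ITCS*, 2020.
- [GP15] V. Gorin, G. Panova. Asymptotics of symmetric polynomials with applications to statistical mechanics and representation theory. *Ann. Probab.*, 2015.
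- [GSLW19] A. Gilyén, Y. Su, G. H. Low, N. Wiebe. Quantum singular value transformation and beyond. *STOC*, 2019.
- [HLZ+26] J. Huang, C. Li, L.-F. Zhang, Y. Wu, Y. Zhang. Breaking the multiplicative overhead in quantum entropy estimation. arXiv:2609.40179.
- [HMW03] P. Høyer, M. Mosca, R. de Wolf. Quantum search on bounded-error inputs. *ICALP*, 2003.
- [Jam64] A. T. James. Distributions of matrix variates and latent roots derived from normal samples. *Ann. Math. Statist.*, 1964.
- [Ker93] S. V. Kerov. Transition probabilities for continual Young diagrams and the Markov moment problem. *Funct. Anal. Appl.*, 1993.
- [KRS09] R. König, R. Renner, C. Schaffner. The operational meaning of min- and max-entropy. *IEEE Trans. Inf. Theory*, 2009.
- [LC19] G. H. Low, I. L. Chuang. Hamiltonian simulation by qubitization. *Quantum*, 2019.
- [LT20] L. Lin, Y. Tong. Near-optimal ground state preparation. *Quantum*, 2020.
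- [MK01] F. Morikoshi, M. Koashi. Deterministic entanglement concentration. *Phys. Rev. A*, 2001.
- [TWZ25] E. Tang, J. Wright, M. Zhandry. Conjugate queries can help. Preprint, 2025.
- [Wan26a] Q. Wang. Optimal min-entropy estimation with high probability. arXiv:2611.23116.
- [Wan26b] Q. Wang. A unified complexity framework for quantum property testing. arXiv:2608.02600.
- [WZ25] Q. Wang, Z. Zhang. Quantum lower bounds by sample-to-query lifting. *SIAM J. Comput.*, 2025.
- [WZL24] X. Wang, S. Zhang, T. Li. A quantum algorithm framework for discrete probability distributions with applications to Rényi entropy estimation. *IEEE Trans. Inf. Theory*, 2024. arXiv:2212.01571.
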